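\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Tc}[1]{T_{#1,\mathrm{crit}}}
\newcommand{\topt}[1]{t_{#1,\mathrm{opt}}}

\begin{document}
\title{Optimal Times and Optimal Order for Any Number of Measurements of a Scalar Linear Diffusion over a Finite Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar linear diffusion is tracked by a Kalman filter over a finite period, with $n$ sensors of arbitrary positive error variances, each used once. Aksenov, Amblard, Michel and Jutten found the instants that minimize the mean variance for a Brownian motion and $n\leqslant2$. This article solves the problem for every $n$, every constant drift coefficient, and every smooth, decreasing, convex loss of the precision of the filter. For a prescribed order of the sensors, the optimal schedule is the only coordinatewise local minimum. It is continuous and nondecreasing in the duration, and it is determined by one monotone scalar equation. When the order is free, going from the most precise sensor to the least precise one is optimal, and all optimal schedules are described. For the variance loss and a prescribed order, uniqueness, continuity and monotonicity persist under any smooth, positive, log-concave time weight, provided that the initial variance is below the stationary variance when the latter exists.
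\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} observer who has a few sensors of unequal quality, and can use each of them only once, has to decide in which order and at which instants to use them. The two decisions interact, because the benefit of a noisy measurement depends on those made before and after it. The mean error of the Kalman filter is not a convex function of the instants, even for one measurement of a Brownian motion. A schedule found by local search therefore comes with no evident guarantee.

\subsection{Previous work}

The closest work is that of Aksenov, Amblard, Michel and Jutten \cite{AAMJ}, which continues \cite{AAMJ17}. It concerns the mean variance for a Brownian motion, with one or two sensors in a prescribed order. For two sensors, its main result \cite[Theorem 8]{AAMJ} states that the optimal schedule is unique, and that it is a continuous, nondecreasing function of the duration. The same paper shows that there is only one coordinatewise local minimum \cite[Theorem 9]{AAMJ}, and computes the two critical durations at which the instants leave zero. It lists more than two measurements, a variable order, and processes other than Brownian motion as open problems.

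The timing of observations is an old subject in control theory. Kushner \cite{Kushner} reduced a problem of this kind to nonlinear optimization. Related timing problems are the subject of \cite{SanoTerao,Hu}, whose full texts were not consulted for this article. Adjoint variables were used for selecting sensors in \cite{Athans}. For exact samples of a Brownian motion with a known initial state, the best deterministic schedule is uniform \cite[Section 3.1]{Rabi}.

On an infinite horizon, Dance and Silander \cite{Dance} prove that a threshold on the variance is optimal in discrete time when each observation has a price. Sampling under a divisible budget is studied in \cite{Immorlica}. Recent work on finite horizons replaces the instants by sampling measures or Poisson rates \cite{Pathiraja,Choe}. These formulations differ from that of \cite{AAMJ}, where a given finite list of sensors has to be placed in continuous time.

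Two ideas used below come from other fields. In inventory theory, a batch of given size is best placed on a level set of a unimodal function \cite{FZ,Zheng}. In scalar quantization, log-concavity of the density makes the local optimum unique \cite{Trushkin,Kieffer}.

\subsection{Contributions of the paper}

The process is a scalar linear diffusion with constant coefficients, and all variances are positive. The loss is a smooth, decreasing, convex function of the precision, such as the variance or its logarithm. Three results are proved.
\begin{itemize}
\item Theorem \ref{thMain} extends Theorems 8 and 9 of \cite{AAMJ} to this setting and to every $n$. It also gives the schedule and all critical durations. Some sensors are used at time $0$, and each of the others is used when the precision falls to a threshold of its own.
\item Theorem \ref{thOrder} shows that decreasing precision is a best order and increasing precision a worst one, for every duration. It describes all optimal schedules when the order is free.
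\item Theorem \ref{thWeight} proves uniqueness, continuity and monotonicity for a prescribed order when the variance is integrated against a log-concave weight. For a stable process, it assumes an initial variance below the stationary one.
\end{itemize}

Section \ref{secModel} sets up the model and the first-order conditions. The three theorems occupy Sections \ref{secMain}, \ref{secOrder} and \ref{secWeight}. Formulas and an algorithm for the Brownian motion are in Subsection \ref{ssecBM}.

\section{Model Description and Optimization Objective}
\label{secModel}

\subsection{The model of a scalar linear diffusion}

The state obeys $d\theta=\alpha\theta\,dt+\sigma\,dW$ on $[0,T]$, where $\alpha\in\R$, $\sigma>0$ and $T>0$. The Brownian motion of \cite{AAMJ} is the case $\alpha=0$. The initial state is Gaussian with variance $v_0>0$. For $1\leqslant k\leqslant n$, sensor $k$ returns $\theta(t_k)$ plus a centered Gaussian error of variance $v_k>0$. The initial state, $W$ and the errors are independent.

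Let $v(t)$ be the error variance of the Kalman filter, let $y(t)=1/v(t)$ be its \emph{precision}, and put $p_k=1/v_k$. The precision starts from $p_0$. Between measurements $\dot v=\sigma^2+2\alpha v$, that is,
\begin{equation}\label{flow}
\dot y=-\phi(y),\qquad \phi(y)=\sigma^2y^2+2\alpha y .
\end{equation}
Measurement $k$ raises the precision from $y_k^-$ to $y_k^+=y_k^-+p_k$. If $t_k=t_{k+1}$, then $y_{k+1}^-=y_k^+$.

\subsection{Notation}

Put $Y_k=p_0+\dots+p_k$. This is the precision obtained by using the first $k$ sensors at time $0$. Put also $t_0=0$, $t_{n+1}=T$ and
\[
y_\infty=\max(0,-2\alpha/\sigma^2).
\]
The function $\phi$ is strictly convex and vanishes at $y_\infty$. It is negative on $(0,y_\infty)$, and positive and increasing on $(y_\infty,\infty)$. The sign of $y-y_\infty$ does not change between measurements. If $\alpha<0$, then $1/y_\infty$ is the stationary variance.

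\subsection{The optimization criterion}

A \emph{loss} is a twice continuously differentiable function $C$ on $(0,\infty)$ with $C'<0$ and $C''\geqslant0$. In terms of $v=1/y$, examples are $v^\gamma$ for $\gamma>0$, $\log v$ and $-1/v$. A \emph{weight} is a positive, continuously differentiable function $w$ on $[0,\infty)$. The cost is
\begin{equation}\label{cost}
J(t_1,\dots,t_n)=\int_0^T w(t)\,C(y(t))\,dt,\qquad 0\leqslant t_1\leqslant\dots\leqslant t_n\leqslant T .
\end{equation}
The criterion of \cite{AAMJ} is the case $w\equiv1$, $C(y)=1/y$.

\begin{definition}
A schedule is a \emph{coordinatewise local minimum} (CWLM) if no sufficiently small change of a single instant, within the constraints of \eqref{cost}, decreases $J$.
\end{definition}

A global minimizer exists by compactness, and it is a CWLM. Hence a unique CWLM is also the unique minimizer.

For a given schedule, define
\[
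Q(t)=-\frac1{w(t)}\int_t^T w(s)\,C'(y(s))\,e^{-\int_t^s\phi'(y(u))du}\,ds,
\qquad H_t(z)=C(z)+Q(t)\phi(z).
\]
The function $Q$ is continuous, positive on $[0,T)$ and zero at $T$. Thus $H_t$ is strictly convex for $t<T$, and $H_T=C$. Between measurements,
\begin{equation}\label{adjoint}
\dot Q=C'(y)+\bigl(\phi'(y)-w'/w\bigr)Q .
\end{equation}
The partial derivatives of the cost, one-sided on the boundary, are
\begin{equation}\label{deriv}
\frac{\partial J}{\partial t_k}=w(t_k)\bigl(H_{t_k}(y_k^-)-H_{t_k}(y_k^+)\bigr).
\end{equation}
To see this, delay measurement $k$ by $\varepsilon$. To first order, the cost during the delay changes by $\varepsilon w(t_k)(C(y_k^-)-C(y_k^+))$, and the precision at its end changes by $\delta=\varepsilon(\phi(y_k^+)-\phi(y_k^-))$. The jumps are additive, so this perturbation follows the linearization of \eqref{flow} up to time $T$. It changes the remaining cost by $-w(t_k)Q(t_k)\delta$, which gives \eqref{deriv}.

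\subsection{Simultaneous measurements}

The next lemma extends \cite[Lemma 1]{AAMJ}: at a CWLM, instants can coincide only at $0$.

\begin{lemma}\label{lemShape}
For every loss and weight, every CWLM has the form
\[
0=t_0=\dots=t_m<t_{m+1}<\dots<t_n<T
\]
for some $0\leqslant m\leqslant n$. Moreover,
\begin{align}
&H_{t_k}(y_k^-)=H_{t_k}(y_k^+) &&\text{for } m<k\leqslant n,\label{focInt}\\
&H_0(Y_0)>\dots>H_0(Y_{m-1})\geqslant H_0(Y_m) &&\text{if } m\geqslant1.\label{focZero}
\end{align}
\end{lemma}

\begin{proof}
Let $t_i=\dots=t_j=t$ be a maximal group of simultaneous measurements. If $t>0$, then $t_i$ may be decreased, so $H_t(y_i^-)\leqslant H_t(y_i^+)$ by \eqref{deriv}. This excludes $t=T$, since $H_T=C$ is strictly decreasing. Hence $t_j$ may be increased, and $H_t(y_j^-)\geqslant H_t(y_j^+)$.

The slopes of the chords of $H_t$ over the successive intervals $[y_k^-,y_k^+]$, $i\leqslant k\leqslant j$, are strictly increasing. For $t>0$, the two inequalities therefore force $i=j$ and \eqref{focInt}. For $t=0$, the second one gives \eqref{focZero}.
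\end{proof}

\section{The Optimal Instants of $n$ Measurements}
\label{secMain}

\subsection{Overview of the results}

In this section and the next, $w\equiv1$. For $\xi>y_\infty$, put
\[
h_\xi(z)=\frac{C(\xi)-C(z)}{\phi(z)},\qquad z\geqslant\xi .
\]
The \emph{threshold} of a sensor of precision $p$ is the unique $r=r(\xi,p)>\xi$ such that
\begin{equation}\label{threshold}
h_\xi(r)=h_\xi(r+p)
\end{equation}
(see Lemma \ref{lemThreshold}). Write $r_k=r(\xi,p_k)$ for $1\leqslant k\leqslant n$, and $r_{n+1}=\xi$. Let $m=m(\xi)$ be the number of $k\in\{1,\dots,n\}$ with $Y_{k-1}\leqslant r_k$. For $y_\infty<\xi<Y_n$, set $\tau_k(\xi)=0$ if $k\leqslant m$, and
\begin{equation}\label{tau}
\tau_k(\xi)=\int_{r_k}^{Y_m}\frac{dz}{\phi(z)}+\sum_{m<j<k}\int_{r_j}^{r_j+p_j}\frac{dz}{\phi(z)},\qquad m<k\leqslant n+1 .
\end{equation}

\begin{theorem}\label{thMain}
Let $n\geqslant1$, $\alpha\in\R$ and $\sigma,v_0,\dots,v_n>0$. Let $C$ be any loss and $w\equiv1$.
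\begin{enumerate}
\item[(a)] For every $T>0$, the cost has a unique CWLM $(\topt1,\dots,\topt n)$, which is its unique minimizer.
\item[(b)] Each $\topt k$ is continuous in $T$. There are critical durations $0<\Tc n\leqslant\dots\leqslant\Tc1\leqslant\infty$, the finite ones being distinct, such that $\topt k$ is zero for $T\leqslant\Tc k$ and strictly increasing for $T\geqslant\Tc k$.
\item[(c)] If $Y_n\leqslant y_\infty$, all optimal instants are zero. Otherwise $\tau_{n+1}$ is a continuous decreasing bijection from $(y_\infty,Y_n)$ onto $(0,\infty)$, and
\begin{equation}\label{scalar}
\topt k=\tau_k(\xi),\qquad\text{where }\ \tau_{n+1}(\xi)=T .
\end{equation}
For this schedule, $y(T)=\xi$ and $y_k^-=\min(r_k,Y_{k-1})$.
\item[(d)] $\Tc k$ is finite if and only if $Y_{k-1}>y_\infty$. It then equals $\tau_{n+1}(\xi_k)$, where
\begin{equation}\label{xik}
C(\xi_k)=\frac{C(Y_{k-1})\phi(Y_k)-C(Y_k)\phi(Y_{k-1})}{\phi(Y_k)-\phi(Y_{k-1})}.
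\end{equation}
\end{enumerate}
\end{theorem}

For a Brownian motion there are thus exactly $n+1$ regimes, indexed by the number $m$ of measurements at time $0$. For identical sensors, \eqref{tau} shows that the positive instants are equally spaced.

\subsection{Strategy of proof}

At a CWLM, the quantity $H_t(y(t))$ is constant in time. This expresses $Q$ through the current and final precisions, and separates the conditions \eqref{focInt} into the equations \eqref{threshold}, one for each sensor. Subsection \ref{ssecThreshold} studies these equations. Subsection \ref{ssecGeneral} shows that every CWLM has the form \eqref{tau}, and that $T$ determines $\xi$.

\subsection{The thresholds}
\label{ssecThreshold}

\begin{lemma}\label{lemThreshold}
Let $\xi>y_\infty$ and $p>0$.
\begin{enumerate}
\item[(i)] There is $y^*=y^*(\xi)>\xi$ such that $h_\xi'>0$ on $[\xi,y^*)$ and $h_\xi'<0$ on $(y^*,\infty)$. Also, $h_\xi$ tends to $0$ at infinity.
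\item[(ii)] Equation \eqref{threshold} has a unique solution $r$, and $h_\xi(z+p)-h_\xi(z)$ has the sign of $r-z$ for all $z\geqslant\xi$. The interval $I(p)=[r,r+p]$ equals $\{h_\xi\geqslant h_\xi(r)\}$ and has $y^*$ in its interior. If $p<p'$, then $I(p)$ lies in the interior of $I(p')$.
\item[(iii)] The map $\xi\mapsto r(\xi,p)$ is a continuous increasing bijection of $(y_\infty,\infty)$ onto itself.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\phi^2h_\xi'=-C'\phi-(C(\xi)-C)\phi'$ is positive at $\xi$. Its derivative $-C''\phi-(C(\xi)-C)\phi''$ is negative on $(\xi,\infty)$, so it changes sign at most once. By convexity, $0\leqslant h_\xi(z)\leqslant|C'(\xi)|(z-\xi)/\phi(z)$, which tends to $0$. Hence the change of sign occurs.

(ii) For $0<c<h_\xi(y^*)$, the set $\{h_\xi\geqslant c\}$ is a compact interval around $y^*$. Its endpoints are continuous and strictly monotone in $c$, and its length takes every positive value once. Let $[r,r+p]$ be the interval of length $p$, and let $c$ be its level.

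If $z<r$, then either $z+p<r$ and $h_\xi$ increases on $[z,z+p]$, or $h_\xi(z+p)\geqslant c>h_\xi(z)$. The case $z>r$ is symmetric. This proves the sign rule, and hence uniqueness. The other assertions follow from the construction.

(iii) Let $F(\xi,z)=h_\xi(z+p)-h_\xi(z)$. At $z=r$,
\[
\partial_zF=h_\xi'(r+p)-h_\xi'(r)<0,\qquad
\partial_\xi F=C'(\xi)\Bigl(\frac1{\phi(r+p)}-\frac1{\phi(r)}\Bigr)>0 .
\]
By the implicit function theorem, $r$ is continuous and strictly increasing in $\xi$. It tends to infinity because $r>\xi$. Next, $h_\xi'(r)>0$ and the convexity of $C$ give
\[
|C'(r)|\phi(r)>(C(\xi)-C(r))\phi'(r)\geqslant|C'(r)|(r-\xi)\phi'(r).
\]
If $r$ tended to some $\bar r>y_\infty$ as $\xi\downarrow y_\infty$, we would get $\phi(\bar r)\geqslant(\bar r-y_\infty)\phi'(\bar r)$. This contradicts the strict convexity of $\phi$, since $\phi(y_\infty)=0$.
\end{proof}

All the intervals $I(p)$ contain the same point $y^*$. Consequently,
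\begin{equation}\label{segment}
Y_{k-1}\geqslant r_k\quad\Longrightarrow\quad Y_k>y^*>r_j\ \text{ for every }j .
\end{equation}
In particular, the indices with $Y_{k-1}\leqslant r_k$ are exactly $1,\dots,m(\xi)$.

\subsection{The general case and its properties}
\label{ssecGeneral}

\begin{proof}[Proof of Theorem \ref{thMain}]
Take a CWLM, let $m$ be as in Lemma \ref{lemShape}, and put $\xi=y(T)$. By \eqref{flow} and \eqref{adjoint}, $H_t(y(t))$ has derivative zero between measurements. By \eqref{focInt}, it has no jump at a positive instant. Since $Q(T)=0$,
\begin{equation}\label{energy}
C(y(t))+Q(t)\phi(y(t))=C(\xi),\qquad 0<t\leqslant T .
\end{equation}

\emph{Step 1: if $m<n$, then $Y_m>y_\infty$.} Only $\alpha<0$ needs an argument. On $(t_n,T)$,
\[
\ddot Q=\phi'(y)\dot Q-\bigl(C''(y)+Q\phi''(y)\bigr)\phi(y).
\]
Just after $t_n$, we have $\dot Q=H_{t_n}'(y_n^+)>0$, by \eqref{focInt} and strict convexity. If $\xi\leqslant y_\infty$, then $\phi(y)\leqslant0$ on $(t_n,T)$. Thus $\ddot Q\geqslant\phi'(y)\dot Q$, and $\dot Q$ stays positive. This contradicts $\dot Q(T)=C'(\xi)<0$. Hence $\xi>y_\infty$.

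For $k>m$, convexity and \eqref{energy} give $H_{t_k}\leqslant C(\xi)$ on $[y_k^-,y_k^+]$. But $H_{t_k}(y_\infty)=C(y_\infty)>C(\xi)$, so this interval does not contain $y_\infty$. The sign of $y-y_\infty$ is therefore constant after the measurements at time $0$, and $Y_m>y_\infty$.

If $Y_n\leqslant y_\infty$, Step 1 forces $m=n$, and the theorem holds with all critical durations infinite. From now on, $Y_n>y_\infty$. Then $Y_m>y_\infty$ in all cases, and $y>y_\infty$ on $(0,T]$.

\emph{Step 2: the CWLM is given by \eqref{tau}.} As $Q>0$ before $T$, equation \eqref{energy} gives $y(t)>\xi$ and $Q(t)=h_\xi(y(t))$ for $0<t<T$. The same holds for the one-sided limits at times in $[0,T)$. In particular, $Y_m>\xi$ and $Q(0)=h_\xi(Y_m)$.

For $k>m$, the continuity of $Q$ at $t_k$ reads $h_\xi(y_k^-)=h_\xi(y_k^-+p_k)$. Hence $y_k^-=r_k$.

If $m<n$, then $t_{m+1}>0$, so $Y_m>y_{m+1}^-=r_{m+1}$. If $m\geqslant1$, we claim that $Y_{m-1}\leqslant r_m$. This is clear when $Y_{m-1}\leqslant\xi$. Otherwise \eqref{focZero} and \eqref{energy} give $H_0(Y_{m-1})\geqslant C(\xi)$. This means $h_\xi(Y_m)=Q(0)\geqslant h_\xi(Y_{m-1})$, and the claim follows from Lemma \ref{lemThreshold}(ii).

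By \eqref{segment}, $m=m(\xi)$ and $y_k^-=\min(r_k,Y_{k-1})$ for all $k\leqslant n$. Integrating $dt=-dy/\phi(y)$ between successive measurements gives $t_k=\tau_k(\xi)$ for $k\leqslant n+1$.

\emph{Step 3: monotonicity.} Let $\ell\geqslant0$ be the least index with $Y_\ell>y_\infty$. Then $m(\xi)\geqslant\ell$ for every $\xi$. Put $z_k=\min(r_k,Y_{k-1})$, so that $z_{n+1}=\xi$. For $\ell<k\leqslant n+1$,
\begin{equation}\label{uniform}
\tau_k(\xi)=\int_{z_k}^{Y_\ell}\frac{dz}{\phi(z)}+\sum_{\ell<j<k}\int_{z_j}^{z_j+p_j}\frac{dz}{\phi(z)},
\end{equation}
because the terms with $j\leqslant m(\xi)$ telescope. Each $z_j$ is continuous and nondecreasing in $\xi$, and $1/\phi$ is positive and decreasing. Hence $\tau_k$ is continuous and nonincreasing. It is strictly decreasing where $z_k=r_k$, which is everywhere for $k=n+1$.

For $\xi$ close to $Y_n$ we have $m(\xi)=n$, so $\tau_{n+1}(\xi)\to0$ as $\xi\uparrow Y_n$. Also $\tau_{n+1}(\xi)\geqslant\int_\xi^{Y_\ell}dz/\phi\to\infty$ as $\xi\downarrow y_\infty$. Thus $T$ determines $\xi$, which determines the CWLM. This proves (a) and (c).

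\emph{Step 4: critical durations.} By Step 2, $\topt k=0$ if and only if $Y_{k-1}\leqslant r_k$. If $Y_{k-1}\leqslant y_\infty$, this always holds. Otherwise, by Lemma \ref{lemThreshold}(iii), it holds if and only if $\xi\geqslant\xi_k$, where $r(\xi_k,p_k)=Y_{k-1}$. Solving \eqref{threshold} for $C(\xi_k)$ gives \eqref{xik}. At $\xi=\xi_k$, \eqref{segment} gives $m=k$. So $\Tc{k+1}<\Tc k$ when $k<n$. Together with Step 3, this proves (b) and (d).
\end{proof}

\subsection{The Brownian motion: formulas and a numerical algorithm}
\label{ssecBM}

For $\lambda,v>0$, let $A(\lambda,v)$ be the positive solution $a$ of
\begin{equation}\label{Lambda}
\lambda=a+\frac{av^2}{(a+v)(a+2v)} .
\end{equation}
Equivalently, $A+v$ is the only positive root of $Z^3-\lambda Z^2-\lambda vZ-v^3$. Note that $2\lambda/3<A<\lambda$.

\begin{prop}\label{propBM}
Let $\alpha=0$, $C(y)=1/y$ and $w\equiv1$. Put $a_k=\max(A(\lambda,v_k),1/Y_{k-1})$. Then
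\begin{equation}\label{BMt}
\sigma^2\topt k=a_k-v_0+\sum_{j=1}^{k-1}\frac{a_j^2}{a_j+v_j},
\end{equation}
where $\lambda>1/Y_n$ is the unique solution of
\begin{equation}\label{BMT}
\sigma^2T=S(\lambda):=\lambda-v_0+\sum_{j=1}^{n}\frac{a_j^2}{a_j+v_j}.
\end{equation}
The slope of $S$ lies in $[1,n+1]$. Each of the $n+1$ gaps $t_{k+1}-t_k$ of the optimal schedule is nondecreasing in $T$, so each $\topt k$ is $1$-Lipschitz in $T$. As $T\to\infty$, the other parameters being fixed,
\begin{equation}\label{asympt}
\sigma^2\topt k=\frac{k}{n+1}\Bigl(\sigma^2T+\sum_{j=0}^nv_j\Bigr)-\sum_{j=0}^{k-1}v_j-\frac{(n+1)v_k^2}{\sigma^2T}+O(T^{-2}).
\end{equation}
\end{prop}

\begin{proof}
With $\lambda=1/\xi$, $a=1/r$ and $v=1/p$, equation \eqref{threshold} becomes \eqref{Lambda}. Formula \eqref{uniform}, with $\ell=0$, becomes \eqref{BMt} and \eqref{BMT}.

Put $B=Av/(A+v)$, $s=A/v$ and $P=s^4+6s^3+12s^2+12s+6$. Differentiating \eqref{Lambda} gives
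\[
\partial_\lambda A=1+\frac{s^2-2}{P}\geqslant\frac23,\qquad
\partial_\lambda B=\frac{(s+2)^2}{P}\leqslant\frac23,\qquad
\partial_\lambda(A-B)=1-\frac{4s+6}{P}\in(0,1).
\]
Since $A-B=A^2/(A+v)$, the last formula bounds the slope of $S$.

Next, $\sigma^2(t_{k+1}-t_k)=a_{k+1}-b_k$, where $b_0=v_0$, $b_k=a_kv_k/(a_k+v_k)$ and $a_{n+1}=\lambda$. Where this gap is positive, $a_{k+1}$ has slope at least $2/3$, while $b_k$ has slope at most $2/3$. So the gaps are nondecreasing. Their sum is $T$, which gives the Lipschitz bound.

Finally, $A=\lambda-v^2/\lambda+O(\lambda^{-2})$ and $A-B=\lambda-v+O(\lambda^{-2})$. Hence $\sigma^2T=(n+1)\lambda-\sum_{j=0}^nv_j+O(\lambda^{-2})$, and \eqref{BMt} gives \eqref{asympt}.
\end{proof}

As $S(1/Y_n)=0$, the solution of \eqref{BMT} lies in $[1/Y_n,\,1/Y_n+\sigma^2T]$. After $N$ bisection steps, the lower endpoint corresponds to a duration between $T-(n+1)2^{-N}T$ and $T$. Its schedule is feasible, and by the Lipschitz bound each instant is within $(n+1)2^{-N}T$ of the optimal one. An accuracy $\varepsilon T$ therefore requires solving $O(n\log((n+1)/\varepsilon))$ cubic equations. The pseudo-code is in the Appendix.

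As an example, let $\sigma=v_0=\dots=v_n=1$. At the $k$-th critical duration $a_j=1/k$ for all $j\geqslant k$, so
\[
\Tc k=\frac{n-k+1}{k(k+1)}+\frac{k}{(k+1)(2k+1)} .
\]
For $n=2$ this returns the values $7/6$ and $3/10$ found in \cite{AAMJ}.

\section{The Optimal Order of the Sensors}
\label{secOrder}

\subsection{Overview of the results}

Let $J_\pi^*(T)$ be the minimal cost when the sensors are used in the order $\pi$. Minimizing it over $\pi$ amounts to choosing the instants freely in $[0,T]^n$.

\begin{theorem}\label{thOrder}
Keep the assumptions of Theorem \ref{thMain}, and let $T>0$.
\begin{enumerate}
\item[(a)] If a sensor is immediately followed by a more precise one, exchanging the two does not increase $J^*_\pi(T)$. Hence decreasing precision is a best order, and increasing precision is a worst order.
\item[(b)] Suppose $Y_n>y_\infty$. Number the sensors so that $p_1\geqslant\dots\geqslant p_n$, and take $\xi$ and $m=m(\xi)$ from \eqref{scalar}. The minimizers over $[0,T]^n$ are exactly the following schedules. The $m$ most precise sensors, with ties broken arbitrarily, are used at time $0$. The others are then used one after another, each when the precision equals its threshold $r(\xi,p)$. Their order is arbitrary, except that the first of them must satisfy $r(\xi,p)\leqslant Y_m$.
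\end{enumerate}
\end{theorem}

If $Y_n\leqslant y_\infty$, every order places all sensors at $0$ and there is nothing to prove. Assume $Y_n>y_\infty$. The orders will be compared at equal final precision, and a dual formula will transfer the comparison to equal duration.

\subsection{A dual formula for the optimal cost}

For $\xi\in(y_\infty,Y_n)$, put
\[
g(p)=\int_{I(p)}h_\xi(z)\,dz,\qquad
G_\pi(\xi)=\int_\xi^{Y_m}h_\xi(z)\,dz+\sum_{j>m}g(p_j),
\]
where $p_j$, $Y_j$ and $m=m(\xi)$ refer to the order $\pi$.

\begin{lemma}\label{lemDual}
For every $T>0$ and $\xi\in(y_\infty,Y_n)$,
\[
J^*_\pi(T)\geqslant C(\xi)T-G_\pi(\xi).
\]
Equality holds if and only if $\xi$ is the solution $\xi_\pi(T)$ of \eqref{scalar} for the order $\pi$.
\end{lemma}

\begin{proof}
Let $\xi=\xi_\pi(T)$. Between the measurements of the optimal schedule, $(C(\xi)-C(y))\,dt=-h_\xi(y)\,dy$. Integration gives $C(\xi)T-J_\pi^*(T)=G_\pi(\xi)$.

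Now let $T<T'$ both be close to a fixed duration. By continuity and Lemma \ref{lemShape}, their optimal schedules are feasible for both durations. Let $y$ and $\tilde y$ be the respective precisions, continued to $[0,T']$. Comparing the two schedules at each duration gives
\[
\int_T^{T'}C(\tilde y)\,dt\leqslant J_\pi^*(T')-J_\pi^*(T)\leqslant\int_T^{T'}C(y)\,dt .
\]
Therefore $J_\pi^*$ has derivative $C(\xi_\pi(T))$, which is strictly increasing in $T$. So $J_\pi^*$ is strictly convex, and $T\mapsto C(\xi)T-G_\pi(\xi)$ is its tangent at $\tau_{n+1}(\xi)$.
\end{proof}

\subsection{Exchanging two sensors}

\begin{lemma}\label{lemSwap}
Fix $\xi\in(y_\infty,Y_n)$. Let $\pi$ have precisions $p<p'$ in positions $k$ and $k+1$. Let $\pi'$ be obtained by exchanging them, and put $Y=Y_{k-1}$. Then $G_{\pi'}(\xi)\geqslant G_\pi(\xi)$, with strict inequality if and only if $Y<r(\xi,p)<Y+p'$.
\end{lemma}

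\begin{proof}
Write $r=r(\xi,p)$, $r'=r(\xi,p')$ and $\Delta=G_{\pi'}(\xi)-G_\pi(\xi)$. The interval $I(p)$ is the set $\{h_\xi\geqslant h_\xi(r)\}$. So every set $E\subset[\xi,\infty)$ of Lebesgue measure $p$ satisfies
\begin{equation}\label{bathtub}
D(E):=g(p)-\int_Eh_\xi\geqslant0,
\end{equation}
with equality only if $E=I(p)$ up to a null set.

By Lemma \ref{lemThreshold}(ii), $r-p'<r'-p<r'<r$. Let $m$ and $m'$ be the values of $m(\xi)$ for $\pi$ and $\pi'$. Then
\[
m\geqslant k\iff Y\leqslant r,\qquad m\geqslant k+1\iff Y\leqslant r'-p,
\]
\[
m'\geqslant k\iff Y\leqslant r',\qquad m'\geqslant k+1\iff Y\leqslant r-p'.
\]
In every other position $j$, the test $Y_{j-1}\leqslant r_j$ is the same for both orders. There are five cases.
\begin{enumerate}
\item $Y\leqslant r-p'$. Here $m=m'\geqslant k+1$, so $\Delta=0$.
\item $r-p'<Y\leqslant r'-p$. Here $m=k+1$ and $m'=k$. Thus $\Delta=D([Y+p',Y+p'+p])$, which is positive because $Y+p'>r$.
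\item $r'-p<Y\leqslant r'$. Here $m=m'=k$ and $[Y+p,Y+p']\subset I(p')$. Thus
\[
\Delta=g(p)-g(p')+\int_{Y+p}^{Y+p'}h_\xi=D(E),\qquad E=I(p')\setminus[Y+p,Y+p'].
\]
The set $E$ has measure $p$ and contains an interval of positive length starting at $r'<r$. So $\Delta>0$.
\item $r'<Y\leqslant r$. Here $m=k$ and $m'=k-1$. Thus $\Delta=D([Y,Y+p])$, which is zero if $Y=r$ and positive otherwise.
\item $Y>r$. Here $m=m'<k$, so $\Delta=0$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thOrder}]
(a) Take $\xi=\xi_{\pi'}(T)$. Lemmas \ref{lemDual} and \ref{lemSwap} give
\[
J^*_{\pi'}(T)=C(\xi)T-G_{\pi'}(\xi)\leqslant C(\xi)T-G_\pi(\xi)\leqslant J^*_\pi(T).
\]
Such exchanges lead from the increasing order to any order, and from any order to the decreasing one, up to relabeling equal sensors.

(b) Write $r(p)=r(\xi,p)$, and call the decreasing order $\pi_0$. The listed schedules are well defined, because a measurement at its threshold raises the precision above $y^*$, and hence above all thresholds. After their last measurement, the precision reaches $\xi$ at the time $\tau_{n+1}(\xi)=T$, since the sum in \eqref{tau} for $k=n+1$ does not depend on the order of its terms. Integrating as in Lemma \ref{lemDual}, their cost is $C(\xi)T-G_{\pi_0}(\xi)=J^*_{\pi_0}(T)$. They are therefore optimal.

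Conversely, take a minimizer. Let $\pi$ be its chronological order, with simultaneous measurements listed by decreasing precision. Mark its data by a superscript $\pi$. The chain
\[
J^*_\pi(T)\geqslant C(\xi)T-G_\pi(\xi)\geqslant C(\xi)T-G_{\pi_0}(\xi)=J^*_{\pi_0}(T)
\]
consists of equalities. So $\xi_\pi(T)=\xi$, and no sequence of exchanges as in Lemma \ref{lemSwap}, starting from $\pi$, can increase $G$.

Let $\mu$ be the number of positions with $Y^\pi_{k-1}<r(p^\pi_k)$. By \eqref{segment}, these are the first $\mu$ positions. Their sensors are used at time $0$, so they are sorted. Suppose that the largest precision $p'$ after position $\mu$ exceeds $p=p^\pi_\mu$. Move its first occurrence to position $\mu+1$ by exchanges, and then exchange it with $p$. Since $G$ does not increase and $Y^\pi_{\mu-1}<r(p)$, Lemma \ref{lemSwap} forces $Y^\pi_{\mu-1}+p'\leqslant r(p)$. But then
\[
Y^\pi_\mu\leqslant r(p)+p-p'<r(p')\leqslant r(p^\pi_{\mu+1}),
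\]
contrary to the definition of $\mu$. Thus $\pi$ begins with the precisions $p_1,\dots,p_\mu$, and $m\geqslant\mu$.

If $m=\mu$, the minimizer has the stated form by Theorem \ref{thMain}(c). If $m>\mu$, then
\[
Y_\mu\leqslant r(p_{\mu+1})\leqslant r(p^\pi_{\mu+1})\leqslant Y_\mu .
\]
So $p^\pi_{\mu+1}=p_{\mu+1}$. By \eqref{segment}, both orders place exactly $\mu+1$ sensors at $0$. The minimizer again has the stated form.
\end{proof}

\begin{corollary}
Let $\alpha=0$, $C(y)=1/y$ and $w\equiv1$. If $\sigma^2T\geqslant(3n+1)v_0/2$, all $n!$ orders have the same optimal cost, whatever $v_1,\dots,v_n>0$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{propBM} to the decreasing order. If $\lambda<3v_0/2$, then every $a_k$ is less than $3v_0/2$, and \eqref{BMT} gives $\sigma^2T<(3n+1)v_0/2$. Hence $\lambda\geqslant3v_0/2$, and $A(\lambda,v_k)>v_0$ for all $k$. Thus $m=0$, and any sensor may come first in Theorem \ref{thOrder}(b).
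\end{proof}

\section{The Optimal Instants for a Weighted Mean Variance}
\label{secWeight}

\subsection{Overview of the results}

Accuracy may matter more at some times than at others. Exponential discounting and Gaussian windows are examples of log-concave weights. For a nonconstant weight, the conservation law \eqref{energy} fails. The qualitative part of Theorem \ref{thMain} nevertheless remains true for the variance loss.

\begin{theorem}\label{thWeight}
Let $n\geqslant1$, $\alpha\in\R$ and $\sigma,v_0,\dots,v_n>0$, with $\sigma^2+2\alpha v_0>0$. Let $C(y)=1/y$, and let $w$ be a weight such that $\log w$ is concave. Then statements (a) and (b) of Theorem \ref{thMain} hold for the cost \eqref{cost}.
\end{theorem}

The condition $\sigma^2+2\alpha v_0>0$ is automatic if $\alpha\geqslant0$. It means $p_0>y_\infty$, so the precision decreases strictly between measurements. The proof shows that if one CWLM falls behind another, it stays behind and belongs to a longer duration.

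\subsection{The first-order conditions}

Put $M=y^2Q$ and $M_k^\pm=(y_k^\pm)^2Q(t_k)$. The function $\kappa=-w'/w-2\alpha$ is nondecreasing. By \eqref{flow} and \eqref{adjoint}, between measurements
\begin{equation}\label{Mode}
\dot M=-1+\kappa M .
\end{equation}
Moreover, $M(T)=0$ and $M_k^-\leqslant M_k^+$. Integrating backward from $T$ gives $M(t)\leqslant\int_t^Te^{-\kappa(t)(s-t)}ds$, also for the values $M_k^\pm$. Hence
\begin{equation}\label{kappaM}
\kappa M<1,
\end{equation}
and $M$ decreases strictly between measurements.

For $z>y_\infty$, define
\[
L_k(z)=\sigma^2(2z+p_k)+2\alpha,\qquad
N_k^+(z)=\frac{z+p_k}{z\,L_k(z)},\qquad
N_k^-(z)=\frac{z}{(z+p_k)L_k(z)} .
\]
The function $L_k$ is increasing and $zL_k(z)>\phi(z)>0$. In particular, $N_k^+$ is strictly decreasing. Since $\phi(z+p_k)-\phi(z)=p_kL_k(z)$, Lemma \ref{lemShape} shows that every CWLM satisfies
\begin{equation}\label{focM}
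M_k^\pm\leqslant N_k^\pm(y_k^-),\qquad\text{with equality if }t_k>0 .
\end{equation}
Set $y_{n+1}^-=y(T)$, $M^-_{n+1}=0$ and $N^-_{n+1}\equiv0$.

\begin{lemma}\label{lemHit}
At a CWLM, $M(t)>N^-_{k+1}(y(t))$ whenever $1\leqslant k\leqslant n$ and $t_k<t<t_{k+1}$.
\end{lemma}

\begin{proof}
For $k=n$ this says that $M>0$. Let $k<n$, and omit the index $k+1$ from $p$, $L$ and $N^\pm$. On the interval, $y(t)\geqslant y^-_{k+1}$. By \eqref{focM} and \eqref{kappaM},
\[
\kappa(t)N^+(y(t))\leqslant\max(0,\kappa(t_{k+1}))\,M^+_{k+1}<1 .
\]
Hence $\kappa N^-(y)<y^2/(y+p)^2$. Also
\[
\phi(y)\,(N^-)'(y)\leqslant\frac{p\,\phi(y)}{(y+p)^2L(y)}<\frac{py}{(y+p)^2}.
\]
The difference $U=M-N^-(y)$ therefore satisfies
\[
\dot U-\kappa U=-1+\kappa N^-(y)+\phi(y)(N^-)'(y)<-1+\frac{y}{y+p}<0 .
\]
So $Ue^{-\int\kappa}$ is strictly decreasing. By \eqref{focM} it tends to $0$ at $t_{k+1}$, and it is positive before.
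\end{proof}

\subsection{Comparison of two schedules}

\begin{lemma}\label{lemCompare}
Let $(t_j)$ and $(\tilde t_j)$ be CWLMs for the durations $T=t_{n+1}$ and $\tilde T=\tilde t_{n+1}$. Let $1\leqslant k\leqslant n$, and suppose that $t_j=\tilde t_j$ for all $j<k$.
\begin{enumerate}
\item[(i)] If $\tilde t_k>t_k$, then $\tilde t_j>t_j$ for $k\leqslant j\leqslant n+1$.
\item[(ii)] If $\tilde t_k=t_k>0$, then $\tilde t_j=t_j$ for $k\leqslant j\leqslant n+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Between $t_j$ and $t_{j+1}$, the precision passes the level $z$ at the time
\[
u_j(z)=\int_z^{p_0}\frac{dx}{\phi(x)}+\sum_{i=1}^j\int_{y_i^-}^{y_i^-+p_i}\frac{dx}{\phi(x)} .
\]
This is strictly decreasing in $z$ and in each $y_i^-$, and $t_{j+1}=u_j(y^-_{j+1})$. It thus suffices to prove that $\tilde y_j^-<y_j^-$ for $k\leqslant j\leqslant n+1$.

This holds for $j=k$. Assume it up to some $j\leqslant n$, and suppose that $\tilde y^-_{j+1}\geqslant y^-_{j+1}$. We have $\tilde t_j>t_j\geqslant0$, so $\tilde t_{j+1}>\tilde t_j$ by Lemma \ref{lemShape}. Hence
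\[
y^-_{j+1}\leqslant\tilde y^-_{j+1}<\tilde y_j^+<y_j^+ .
\]
After their $j$-th measurement, both precisions run through the interval $[\tilde y^-_{j+1},\tilde y_j^+]$. On it, regard $M$ and $\tilde M$ as functions of the level $z$. At its upper end, \eqref{focM} and the decrease of $M$ in time give
\[
\tilde M(\tilde y_j^+)=N_j^+(\tilde y_j^-)>N_j^+(y_j^-)\geqslant M_j^+>M(\tilde y_j^+).
\]
By the induction hypothesis, $\tilde u_j(z)\geqslant u_j(z)$. As $\kappa$ is nondecreasing and $M\geqslant0$, equation \eqref{Mode} yields
\[
-\phi(z)\frac{d}{dz}(\tilde M-M)=\kappa(\tilde u_j)\tilde M-\kappa(u_j)M\geqslant\kappa(\tilde u_j)(\tilde M-M).
\]
So $\tilde M-M$ stays positive as $z$ decreases. At $z=\tilde y^-_{j+1}$ we obtain $M(z)<\tilde M(z)=N^-_{j+1}(z)$. But $M(z)\geqslant N^-_{j+1}(z)$ by Lemma \ref{lemHit} and continuity. This contradiction completes the induction.

(ii) By \eqref{focM}, $M_k^+=\tilde M_k^+$. The pairs $(y,M)$ and $(\tilde y,\tilde M)$ thus coincide from $t_k$ until $\min(t_{k+1},\tilde t_{k+1})$. By Lemma \ref{lemHit}, each of $t_{k+1}$ and $\tilde t_{k+1}$ is the first time after $t_k$ at which $M$ reaches $N^-_{k+1}(y)$. They are equal, and the argument can be repeated.
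\end{proof}

\begin{proof}[Proof of Theorem \ref{thWeight}]
By Lemma \ref{lemCompare}(i), two different CWLMs belong to different durations. This proves (a).

Let $T<\tilde T$. If the optimal schedules differ, then $\tilde t_k>t_k$ at the first difference, since otherwise Lemma \ref{lemCompare}(i) would give $T>\tilde T$. Hence $\tilde t_j\geqslant t_j$ for all $j$. If $\tilde t_j=t_j>0$, all earlier instants coincide by (i), and (ii) gives $T=\tilde T$, a contradiction. So each optimal instant is nondecreasing, and strictly increasing where it is positive.

In the variables $t_k/T$, the cost is jointly continuous with $T$ on a fixed compact simplex. Its unique minimizer is therefore continuous in $T$. As $T\to0$, we have $Q\to0$ and $y_k^-\to Y_{k-1}$ uniformly over all schedules. Equality in \eqref{focM} is then impossible, so all optimal instants are zero for small $T$. Thus $\Tc k=\sup\{T:\topt k=0\}$ is positive, and it is nonincreasing in $k$.

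Finally, let $k<n$ and $\Tc k<\infty$. Letting $T\downarrow\Tc k$ in \eqref{focInt} gives $H_0(Y_{k-1})=H_0(Y_k)$ at the duration $\Tc k$. By \eqref{focZero}, $m=k$ there. Hence $\Tc{k+1}<\Tc k$.
\end{proof}

Some hypothesis on the weight is necessary. Let $n=1$, $\alpha=0$ and $f(t)=N_1^+(1/(v_0+\sigma^2t))$. Choose a smooth function $\nu$ with $0<\nu\leqslant f$ on $[0,T)$, equal to $f$ near $0$ and to $T-t$ near $T$. The weight $w(t)=\nu(t)^{-1}\exp(-\int_0^t1/\nu)$ is smooth and constant near $T$. For this weight,
\[
M_1^+=\frac1{w(t_1)}\int_{t_1}^Tw=\nu(t_1).
\]
By \eqref{deriv}, $\partial J/\partial t_1$ has the sign of $f(t_1)-\nu(t_1)$. So a whole interval of instants is optimal.

\section{Conclusion and Perspectives}

For a scalar linear diffusion and an unweighted convex loss of the precision, the optimal schedule of any number of sensors is governed by one number, the final precision. It fixes a threshold for each sensor. The order matters only through the sensors that have to be spent at time $0$, and these should be the most precise ones. This settles the questions of \cite{AAMJ} on more than two measurements and on a variable order, and it extends their model to all scalar linear diffusions with constant coefficients.

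For a nonconstant weight, only the variance loss and a prescribed order have been treated, under the assumptions of Theorem \ref{thWeight}. The best order in that setting is not determined here. Vector states are not covered either, since the proofs use the precision as a one-dimensional coordinate along the trajectory.

\appendix[Pseudo-code of the bisection algorithm]

The setting is that of Proposition \ref{propBM}, and $0<\varepsilon<1$. In exact arithmetic, each returned instant is within $\varepsilon T$ of the optimal one.

\begin{algorithmic}[1]
\STATE If the order is free, sort the sensors so that $v_1\leqslant\dots\leqslant v_n$.
\STATE $\lambda_-:=1/Y_n$, \ $\lambda_+:=1/Y_n+\sigma^2T$
\FOR{$i=1$ to $\lceil\log_2((n+1)/\varepsilon)\rceil$}
\STATE $\lambda:=(\lambda_-+\lambda_+)/2$
\STATE If $S(\lambda)\leqslant\sigma^2T$, set $\lambda_-:=\lambda$. Otherwise set $\lambda_+:=\lambda$.
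\ENDFOR
\RETURN the instants \eqref{BMt} for $\lambda=\lambda_-$
\end{algorithmic}

\end{document}
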